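\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\xb}{\mathbf{x}}

\begin{document}

\title[Optimal orders of $\epsilon$-Nash equilibria]{Optimal Orders of Epsilon-Nash Equilibria for Mean Field Games with Non-Lipschitz Interaction on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how accurately $N$ players can sustain a given equilibrium of a finite state mean field game. The jump rates are linear in the control, the control cost is quadratic, and the data have a concave modulus of continuity $\omega$ in the measure. Let $r_N$ solve $Nr\omega(r)=1$. If the equilibrium control is interior and the population can be steered in every direction, a feedback independent of $N$ gives $\epsilon$-Nash equilibria converging to the given equilibrium, with $\epsilon=O(\omega(r_N)^2)$. For every $\omega$ we construct a two-state game in which no converging strategy profiles do better, even asymmetric and history dependent ones. For $\alpha$-H\"older data, $\alpha<1$, the optimal worst-case order is thus $N^{-2\alpha/(1+\alpha)}$. It becomes $N^{-\alpha/(1+\alpha)}$ if the control need not be interior, and without the steering condition approximation can be impossible. For Lipschitz data the order $1/N$ needs neither condition. Against deviations which observe the population, it cannot be improved even for $C^\infty$ data.
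\end{abstract}

\maketitle

\section{Introduction}

A mean field game replaces a game of many weakly coupled players by the control problem of one player facing a deterministic flow of measures. The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}; for finite state spaces see \cite{GMS}. The replacement is justified by showing that a given equilibrium of the limiting game is approached by $\epsilon$-Nash equilibria of the $N$-player games.

Basna, Hilbert and Kolokoltsov \cite{BHK}, see also \cite{KLY}, obtain $\epsilon=O(1/N)$ for pure jump games with quadratic control cost whose coefficients have Lipschitz derivatives in the measure. Their last proof treats a merely Lipschitz feedback by uniform approximation with $C^2$ functions. This raises the question of how much regularity the order $1/N$ needs, and what the best strategies achieve when that regularity is missing.

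We use the model of \cite{BHK}. Let $\XX=\{1,\dots,k\}$, let $\Sigma\subset\RR^k$ be the simplex of probability vectors, with vertices $\mathbf e_j$, and let $U\subset[0,\infty)^k$ be compact and convex. Suppose that the population has distribution $m$. A player in state $j$ who uses $u\in U$ jumps to $\ell$ at rate $\nu_{j\ell}(t,m)u_\ell$, where $\nu_{j\ell}\ge0$ and $\nu_{jj}=0$. She receives the running reward
\[
 R(t,j,m,u)=\sum_{\ell}J_{j\ell}(t,m)u_\ell-|u|^2
\]
and, at time $T$, the reward $V^T_j(m)$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(1)=1$.

\medskip
\noindent\textbf{Hypothesis A.} The functions $\nu,J,V^T$ are continuous. There are a modulus $\omega$ and a constant $L$ such that each of them changes by at most $L\omega(|m-m'|)$ when $m$ is replaced by $m'$.
\medskip

If the players in state $j$ use $v_j\in U$, the velocity of the population is
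\[
 b(t,m,v)=\sum_{j,\ell}m_j\,\nu_{j\ell}(t,m)\,v_{j\ell}\,(\mathbf e_\ell-\mathbf e_j),\qquad v\in U^k .
\]
A \emph{mean field equilibrium} is a $C^1$ solution $(\bar m,\bar V)$, with $\bar m_t\in\Sigma$, of the kinetic and HJB equations
\begin{equation}\label{mfg}
 \dot{\bar m}_t=b(t,\bar m_t,\bar u(t)),\quad
 -\dot{\bar V}_j=\max_{u\in U}\{\bar c_j(t)\cdot u-|u|^2\},\quad
 \bar V_j(T)=V^T_j(\bar m_T).
\end{equation}
Here $\bar c_{j\ell}(t)=J_{j\ell}(t,\bar m_t)+\nu_{j\ell}(t,\bar m_t)(\bar V_\ell(t)-\bar V_j(t))$, and $\bar u_j(t)$ is the maximizer. We fix one equilibrium and do not assume that it is unique.

In the $N$-player game $m$ is the empirical measure $m^N_t$ of the states $X^1_t,\dots,X^N_t$. As in \cite{BHK}, the initial states are deterministic and satisfy $|m^N_0-\bar m_0|\le k_1/N$. A strategy is a predictable $U$-valued function of the paths of all players. It is \emph{private} if it depends only on the player's own path. For a profile of strategies let $\epsilon_i$ be the supremum of the gains in expected payoff which player $i$ can obtain by changing her strategy. Put
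\[
 \epsilon=\max_i\epsilon_i,\qquad \bar\epsilon=\frac1N\sum_i\epsilon_i,\qquad
 \delta=\sup_{t\le T}\EE|m^N_t-\bar m_t|^2 .
\]
We ask how small $\epsilon$ can be along profiles with $\delta\to0$. The answer is governed by the number $r_N$ defined by
\begin{equation}\label{rN}
 N\,r_N\,\omega(r_N)=1 .
\end{equation}
Two further conditions appear. Hypothesis B says that the controls can push the population off $\bar m_t$ in every direction. Hypothesis C says that $\bar u$ takes values in the interior of $U$. Under Hypothesis A we prove the following.

\begin{enumerate}
\item Under Hypotheses B and C, one feedback, independent of $N$, achieves $\epsilon=O(\omega(r_N)^2)$. For every modulus there is such a game in which no profiles with $\delta\to0$ do better (Theorems \ref{upper} and \ref{lower}). For $\omega(s)=s^\alpha$ the order is $N^{-2\alpha/(1+\alpha)}$.
\item Let $\omega(s)=s^\alpha$ with $\alpha<1$. Under Hypothesis B alone the optimal worst-case order is $N^{-\alpha/(1+\alpha)}$. Without Hypothesis B there may be no profiles with $\delta\to0$ (Theorems \ref{upper} and \ref{boundary}).
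\item If $\nu$ is Lipschitz in $m$, the usual strategy $\bar u$ gives $\epsilon=O(\omega(N^{-1/2})^2)$. In the worst case this is optimal among private profiles (Theorems \ref{upper} and \ref{lower}). For $\omega(s)=s^\alpha$, $\alpha<1$, it equals $N^{-\alpha}$, so the order in (1) requires observing other players.
\item In particular Lipschitz data always give $1/N$. There is a game with $C^\infty$ data in which no profiles with $\delta\to0$ do better (Theorem \ref{smooth}).
\end{enumerate}

The lower bounds concern the prescribed equilibrium, and they hold even for the average $\bar\epsilon$. Deviating players may observe everybody, as in \cite{CF,La}, whereas the deviations in \cite[Section 6]{BHK} depend on time and the own state. Our upper bounds cover both notions. So do the H\"older lower bounds in (1) and (2), see Remark \ref{own}. The lower bounds in (3) and (4) use the wider notion.

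The earlier constructions known to us assume Lipschitz dependence of the dynamics on the measure. Cecchin and Fischer \cite{CF} obtain $O(N^{-1/2})$ on finite spaces for Lipschitz data and general costs. For diffusions, Carmona and Lacker \cite{CL} and Lacker \cite[Theorem 2.11]{La} allow continuous payoffs but give no rate; see also \cite{DT}. In \cite[Section 2.4]{La} non-uniqueness for the kinetic equation is identified as an obstacle to the usual construction. Hypothesis A allows such non-uniqueness. It is known that a mean field equilibrium need not be a limit of exact Nash equilibria \cite{CDFP,NST}, and our lower bounds are quantitative statements of this kind.

Several ideas are borrowed. The scale \eqref{rN}, at which noise and drift balance, comes from the theory of small random perturbations of Peano's example \cite{BB,DF}. In particular $N\cdot N^{-2\alpha/(1+\alpha)}$ is the large deviation speed found there in \cite{GHR}, for noise of size $N^{-1/2}$. Our feedback is a damped form of the extremal shift of Krasovskii and Subbotin \cite{KS}. Proposition \ref{reduction} is a quantitative form of the principle that few players can be influential \cite{FLP,La}.

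The paper is organized as follows. Section 2 collects facts on controlled jump processes. In Section 3 the feedback is constructed and the $N$-particle system is estimated. Section 4 contains the upper bounds. In Section 5 we analyse two-state games under arbitrary strategies, and in the concluding section the lower bounds are established.

\section{Controlled Pure Jump Processes}

Constants $C$ and $c$ are positive, may change from line to line, and depend neither on $N$ nor on the strategies of deviating players. By concavity, for $0\le\theta\le1$ and $a>0$,
\begin{equation}\label{omega}
 \omega(\theta s)\ge\theta\omega(s),\qquad \omega(s)\le(1+s/a)\,\omega(a).
\end{equation}
In particular $s\le\omega(s)\le1$ on $[0,1]$, and hence
\begin{equation}\label{sizes}
 N^{-1}\le r_N\le N^{-1/2}\le\omega(r_N).
\end{equation}

We work with the natural filtration $(\FF_t)$ of the paths and use three standard facts on multivariate point processes \cite{Ja}. Bounded predictable jump rates determine a unique law. Two such laws are equivalent if their rates are bounded by constant multiples of each other. Every martingale is a sum of stochastic integrals against the compensated counting processes, and the integrands may be taken bounded if the martingale is bounded.

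We say that $Z$ has \emph{drift} $d_t$ if $Z_t-\int_0^td_s\,ds$ is a martingale. In rates and integrands, processes are evaluated at their left limits.

For $c\in\RR^k$ let $u(c)$ be the maximizer of $c\cdot u-|u|^2$ on $U$, that is, the projection of $c/2$ on $U$. The loss from using $u\in U$ instead of $u(c)$ is
\begin{equation}\label{G}
 G(c,u)=(c-2u(c))\cdot(u(c)-u)+|u-u(c)|^2 .
\end{equation}
The first term is nonnegative, and it vanishes if $u(c)$ is interior.

\begin{lemma}\label{quad}
For $c,c'\in\RR^k$ and $u\in U$ we have $G(c,u)\le2G(c',u)+\frac12|c-c'|^2$.
\end{lemma}

\begin{proof}
Let $v=u(c)$ and $v'=u(c')$. Then
\[
 G(c,u)=(c-c')\cdot(v-u)+G(c',u)-G(c',v).
\]
The first term is at most $\frac12|c-c'|^2+|v-v'|^2+|u-v'|^2$. By \eqref{G} the last two squares are at most $G(c',v)$ and $G(c',u)$.
\end{proof}

\section{Steering the Non-linear Evolution}

Under Hypothesis A the kinetic equation with control $\bar u$ may have many solutions, and players who use $\bar u$ need not follow $\bar m$. We correct their control under the following condition.

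\medskip
\noindent\textbf{Hypothesis B.} For every $t\in[0,T]$ and every unit vector $\eta\in\RR^k$ with $\sum_j\eta_j=0$ there is $v\in U^k$ such that $\eta\cdot(b(t,\bar m_t,v)-\dot{\bar m}_t)<0$.
\medskip

The correction is cheapest when the next condition holds as well.

\medskip
\noindent\textbf{Hypothesis C.} For all $t$ and $j$, $\bar u_j(t)$ lies in the interior of $U$.
\medskip

\begin{remark}\label{BC}
Hypothesis C implies Hypothesis B if $\bar m_0$ has full support and, for each $t$, the pairs with $\nu_{j\ell}(t,\bar m_t)>0$ form a connected graph. Indeed, $\bar m_t$ then has full support, and one such pair has $\eta_j\ne\eta_\ell$. It suffices to vary $\bar u_{j\ell}(t)$ in the appropriate direction.
\end{remark}

\begin{proposition}\label{feedback}
Assume Hypotheses A and B. For every $\Lambda>0$ there are a continuous map $\Gamma:[0,T]\times\Sigma\to U^k$ and constants $C,\rho>0$ such that, with $\xi=m-\bar m_t$,
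\begin{align}
 |\Gamma(t,m)-\bar u(t)|&\le C\omega(|\xi|),\label{close}\\
 \xi\cdot\big(b(t,m,\Gamma(t,m))-\dot{\bar m}_t\big)&\le-\Lambda|\xi|\,\omega(|\xi|)\qquad\text{if }|\xi|\le\rho.\label{inward}
\end{align}
\end{proposition}

\begin{proof}
The pairs $(t,\eta)$ in Hypothesis B form a compact set, $b$ is linear in $v$, and $U$ is convex. A partition of unity therefore gives a continuous $v(t,\eta)\in U^k$ and $\rho_1>0$ with
\[
 \eta\cdot\big(b(t,\bar m_t,v(t,\eta))-\dot{\bar m}_t\big)\le-\rho_1 .
\]
By Hypothesis A, $|b(t,m,v)-b(t,\bar m_t,v)|\le L_1\omega(|\xi|)$ for some $L_1$. Put $A=(\Lambda+L_1)/\rho_1$ and
\[
 \Gamma(t,m)=\bar u(t)+\min\{1,A\omega(|\xi|)\}\,\big(v(t,\xi/|\xi|)-\bar u(t)\big),
\]
with $\Gamma=\bar u$ at $\xi=0$. Then \eqref{close} is clear, and \eqref{inward} holds if $A\omega(\rho)\le1$.
\end{proof}

A player \emph{follows} $\Gamma$ if she uses $\Gamma_j(t,m^N_t)$ when in state $j$. Write $\xi_t=m^N_t-\bar m_t$.

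\begin{proposition}\label{moment}
Assume Hypothesis A and one of the following.
\begin{itemize}
\item[i)] $\nu$ is Lipschitz in $m$ uniformly in $t$, $\Gamma=\bar u$, and $r=N^{-1/2}$.
\item[ii)] Hypothesis B holds, $\Gamma$ is given by Proposition \ref{feedback} for a sufficiently large $\Lambda$ independent of $N$, and $r=r_N$.
\end{itemize}
Start the game at time $t$ in any configuration, and let all players but at most one follow $\Gamma$. Then
\[
 \EE|\xi_s|^2\le C(|\xi_t|+r)^2,\qquad t\le s\le T.
\]
\end{proposition}

\begin{proof}
The process $\xi$ has jumps of length $\sqrt2/N$ at total rate $O(N)$. Its drift is $b(s,m^N_s,\Gamma)-\dot{\bar m}_s+O(1/N)$. The implied constants depend only on $k$, $U$ and $\sup\nu$. In case i) the drift of $|\xi|^2$ is at most $C|\xi|^2+C/N$, and Gronwall's lemma applies.

In case ii) put
\[
 a=|\xi_t|+r_N\in[1/N,3],\qquad \lambda=\frac{\omega(a)}a,\qquad
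 \psi(\xi)=\exp\sqrt{1+|\xi|^2/a^2}.
\]
Then $\nabla\psi=\psi\,\xi/(a\sqrt{a^2+|\xi|^2})$ and $\|D^2\psi\|\le2\psi/a^2$. Along a jump $\psi$ changes at most by the factor $e^{\sqrt2}$. By \eqref{rN}, $1/(Na^2)\le\lambda$. Taylor's formula thus bounds the drift of $\psi(\xi_s)$ by
\[
 \nabla\psi\cdot\big(b(s,m^N_s,\Gamma)-\dot{\bar m}_s\big)+C_0\lambda\psi ,
\]
where $C_0$ does not depend on $\Gamma$. Take $\Lambda\ge2(C_0+1)$, and let $\tau$ be the first time $s\ge t$ with $|\xi_s|>\rho$.

Before $\tau$ the first term is nonpositive by \eqref{inward}, and it is at most $-\Lambda\lambda\psi/2$ if $|\xi_s|\ge a$. If $|\xi_s|<a$, then $\psi<5$. So before $\tau$ the drift is at most $-\lambda\psi+C_1\lambda$, where $C_1=5(C_0+1)$. Dynkin's formula for $e^{\lambda s}\psi(\xi_s)$ and for $\psi(\xi_s)$, both stopped at $\tau$, gives
\[
 \EE[\psi(\xi_s);\,s<\tau]\le5+C_1,\qquad e^{\rho/a}\,\PP(\tau\le s)\le5+C_1\lambda T .
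\]
Since $\lambda\le3/a$, the second inequality yields $\PP(\tau\le s)\le Ca^2$. The claim follows from $|\xi_s|^2\le\min\{2,\,2a^2\psi(\xi_s)\}$.
\end{proof}

\section{The Corrected Strategy as an $\epsilon$-Nash Equilibrium}

\begin{theorem}\label{upper}
Assume Hypothesis A and let $(\bar m,\bar V)$ be any mean field equilibrium.
\begin{itemize}
\item[i)] If $\nu$ is Lipschitz in $m$ uniformly in $t$, and all players follow $\bar u$, then $\delta\le C/N$ and $\epsilon\le C\omega(N^{-1/2})^2$.
\item[ii)] If Hypothesis B holds and all players follow the feedback of Proposition \ref{moment}\,ii), then $\delta\le Cr_N^2$ and $\epsilon\le C\omega(r_N)$.
\item[iii)] If Hypotheses B and C hold, the profile in ii) satisfies $\epsilon\le C\omega(r_N)^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Gamma$ and $r$ be as in Proposition \ref{moment}, which gives the bounds on $\delta$. For a configuration $\xb\in\XX^N$ with empirical measure $m$ put $\varphi(t,\xb)=\omega(|m-\bar m_t|+r)$. If the game starts from $(t,\xb)$ and at most one player deviates, Proposition \ref{moment} and \eqref{omega} give
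\begin{equation}\label{phi}
 \EE\,\varphi(s,X_s)^2\le C\varphi(t,\xb)^2,\qquad t\le s\le T .
\end{equation}

It suffices to consider player 1. Let $W(t,\xb)$ be her expected remaining payoff when everybody follows $\Gamma$. Apply Dynkin's formula to $\bar V_{X^1_s}(s)$. It shows that $W(t,\xb)-\bar V_{x_1}(t)$ is the expectation of $V^T_{X^1_T}(m^N_T)-V^T_{X^1_T}(\bar m_T)$ plus the time integral of
\[
 \dot{\bar V}_j+R(s,j,m^N_s,\Gamma_j)+\sum_\ell\nu_{j\ell}(s,m^N_s)\Gamma_{j\ell}\,(\bar V_\ell-\bar V_j),\qquad j=X^1_s .
\]
By \eqref{mfg} this expression vanishes if $(m^N_s,\Gamma)$ is replaced by $(\bar m_s,\bar u)$. Hence Hypothesis A, \eqref{close} and \eqref{phi} imply
\begin{equation}\label{WV}
 |W(t,\xb)-\bar V_{x_1}(t)|\le C\varphi(t,\xb).
\end{equation}

Let $\xb^\ell$ arise from $\xb$ by moving player 1 from $j=x_1$ to $\ell$, and put
\[
 c_\ell(t,\xb)=J_{j\ell}(t,m)+\nu_{j\ell}(t,m)\big(W(t,\xb^\ell)-W(t,\xb)\big).
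\]
As $r\ge1/N$, we have $\varphi(t,\xb^\ell)\le3\varphi(t,\xb)$. So \eqref{WV} gives $|c(t,\xb)-\bar c_j(t)|\le C\varphi(t,\xb)$.

Now let player 1 use an arbitrary strategy $v$, and let $\EE$ refer to the resulting law. By Dynkin's formula and the backward Kolmogorov equation for $W$, her gain equals
\[
 \EE\int_0^T\big(G(c,\Gamma_j)-G(c,v_t)\big)\,dt,\qquad j=X^1_t,\quad c=c(t,X_t).
\]
By Lemma \ref{quad} this is at most $\EE\int_0^T(2G(\bar c_j,\Gamma_j)+C\varphi^2)\,dt$. By \eqref{G} and \eqref{close}, $G(\bar c_j,\Gamma_j)$ is zero in case i), at most $C\varphi$ in case ii), and at most $C\varphi^2$ in case iii). Since $\varphi(0,X_0)\le C\omega(r)$, the estimate \eqref{phi} completes the proof.
\end{proof}

\section{Two-State Games under Arbitrary Strategies}

From now on $\XX=\{-1,1\}$, and a measure is described by its mean $x=m_1-m_{-1}$. We write $x_t=\frac1N\sum_iX^i_t$. The prescribed equilibrium will always have mean zero, so that $\delta=\frac12\sup_t\EE x_t^2$ and $x_0=O(1/N)$.

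Let $U$ be a square with rounded corners, namely a compact convex set with smooth boundary such that
\[
 ([1,5]\times[2,4])\cup([2,4]\times[1,5])\subset U\subset[1,5]^2 .
\]
For a player in state $j$ we call $q=u_{-j}\in[1,5]$ her \emph{effort}. If $c_j\in[4,8]$, then $u(c)$ has $j$-component $c_j/2$, and its effort is the point of $[1,5]$ nearest to $c_{-j}/2$. Let $M^i$ be the compensated process counting the jumps of player $i$. The martingale part of $x$ is $M=-\frac2N\sum_i\int X^i\,dM^i$.

We first consider the games
\begin{equation}\label{family}
 \nu_{j,-j}=\beta(t),\quad J_{j,-j}=2a(t),\quad J_{jj}=2\sqrt{9+jf(x)},\quad V^T_j=jg(x).
\end{equation}
Here all functions are continuous, $0\le\beta\le1$, $3\le a\le7$, and $a\in\{3,7\}$ wherever $\beta>0$. We also require $T\ge1$, $f(0)=g(0)=0$ and $T\|f\|_\infty+\|g\|_\infty\le1$. Then $x\equiv0$, with $\bar V_1=\bar V_{-1}$, is a mean field equilibrium with effort $\bar q=\min\{a,5\}$. Put
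\[
 \chi=\beta^2\mathbf 1_{\{a=3\}},\qquad \lambda(t)=\exp\int_0^t2\beta\bar q\,ds .
\]
For an arbitrary profile define
\begin{equation}\label{y}
 y_t=\lambda(t)\,\EE\Big[\frac{g(x_T)}{\lambda(T)}+\int_t^T\frac{f(x_s)}{\lambda(s)}\,ds\,\Big|\,\FF_t\Big]\in[-1,1]
\end{equation}
and $\sigma^2=\EE[g(x_T)^2+\int_0^Tf(x_t)^2dt]$.

The other players may react strongly to a deviation, for instance by punishing it. The term $\sigma^2/N$ below accounts for all such reactions.

\begin{proposition}\label{reduction}
In the game \eqref{family} there is a constant $C$ such that every profile satisfies
\begin{equation}\label{red}
 dx_t=(-2\beta\bar q\,x_t+2\chi y_t+e_t)\,dt+dM_t,\qquad
 \EE\int_0^Te_t^2\,dt\le8\bar\epsilon+\frac{C\sigma^2}N .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the value of a player without influence.} Put
\[
 w_t(j)=jy_t+\EE\Big[\int_t^T(\chi y_s^2+9+2a\bar q-\bar q^2)\,ds\,\Big|\,\FF_t\Big].
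\]
Let $c_t(j)$ be the vector with $j$-component $2\sqrt{9+jf(x_t)}$ and $(-j)$-component
\[
 2a+\beta\big(w_t(-j)-w_t(j)\big)=2(a-\beta jy_t).
\]
The effort of $u(c_t(j))$ is $\bar q-\beta jy_t\mathbf 1_{\{a=3\}}$. The maximum of $c_t(j)\cdot u-|u|^2$ is therefore
\[
 H_t(j)=j\big(f(x_t)-2\beta\bar qy_t\big)+\chi y_t^2+9+2a\bar q-\bar q^2 .
\]
By \eqref{y} and martingale representation,
\[
 dw_t(j)=-H_t(j)\,dt+\sum_{n=1}^Nz^n_t(j)\,dM^n_t,\qquad w_T(j)=jg(x_T),
\]
with bounded $z^n$. The martingale part has second moment at most $C\sigma^2$, because $\EE y_t^4\le\EE y_t^2\le C\sigma^2$. The $M^n$ are orthogonal and all efforts are at least 1. Hence
\begin{equation}\label{infl}
 \sum_{n=1}^NI_n\le C\sigma^2,\qquad I_n:=\EE\int_0^T\beta\,\big(z^n_t(1)^2+z^n_t(-1)^2\big)\,dt .
\end{equation}

\emph{Step 2: a deviation.} Fix a player $i$, with state $X$, strategy $u$ and effort $q$. Regard $\hat u_t=u(c_t(X_t))$ as a predictable function of the paths, and let $\hat q$ be its effort. Let $\hat\PP$ be the law when player $i$ switches to $\hat u$. All jump rates lie between $\beta$ and $5\beta$, so $\hat\PP$ is equivalent to $\PP$ and the choice of versions is immaterial. The $M^n$ with $n\ne i$ remain martingales under $\hat\PP$. We abbreviate the running reward to $R(\cdot)$.

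Let $\hat W_t$ be the conditional expectation under $\hat\PP$ of her remaining payoff. Its $\hat\PP$-drift is $-R(\hat u)$. At a jump of player $i$, the process $w_t(X_t)$ changes by $-2Xy+z^i(-X)$. Since $H(X)=R(\hat u)-2\beta\hat qXy$, the $\hat\PP$-drift of $w_t(X_t)$ is $-R(\hat u)+\beta S$, where
\[
 S=\hat q\,z^i(-X)-q\,z^i(X).
\]
Put $D_t=\hat W_t-w_t(X_t)$. Then $D_T=0$, and martingale representation under $\hat\PP$ gives bounded $\varrho^n$ with
\[
 dD_t=\beta\big(\varrho^i(q-\hat q)-S\big)\,dt+\sum_n\varrho^n\,dM^n_t .
\]
We now use the usual energy estimate for backward equations, under the original law $\PP$. It\^o's formula for $e^{33t}D_t^2$ gives
\[
 0\ge\EE\int_0^Te^{33t}\Big(33D^2+2\beta D\big(\varrho^i(q-\hat q)-S\big)+\beta(\varrho^i)^2\Big)dt .
\]
As $|q-\hat q|\le4$, the middle term is at least $-33D^2-\frac12\beta(\varrho^i)^2-\beta S^2$. Consequently
\begin{equation}\label{rho}
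 \EE\int_0^T\beta(\varrho^i)^2dt\le CI_i .
\end{equation}

\emph{Step 3: the gain.} At a jump of player $i$, $\hat W$ changes by $\Delta=-2Xy+z^i(-X)+\varrho^i$. So its $\PP$-drift is $-R(\hat u)+\beta(q-\hat q)\Delta$. The gain from the deviation is
\begin{align*}
 \hat W_0-\EE\Big[\hat W_T+\int_0^TR(u)\,dt\Big]
 &=\EE\int_0^T\big(R(\hat u)-R(u)+\beta(\hat q-q)\Delta\big)\,dt\\
 &=\EE\int_0^T\big(G(c_t(X),u)+\beta(\hat q-q)(z^i(-X)+\varrho^i)\big)\,dt .
\end{align*}
By \eqref{G} and \eqref{rho}, and with the index $i$ restored,
\[
 \epsilon_i\ge\tfrac12\,\EE\int_0^T(q^i-\hat q^i)^2dt-CI_i .
\]
The drift of $x$ is $-\frac{2\beta}N\sum_iX^iq^i$, and $\beta\hat q^i=\beta\bar q-\chi X^iy$. Thus the equation in \eqref{red} holds with $e=-\frac{2\beta}N\sum_iX^i(q^i-\hat q^i)$. Since $e^2\le\frac4N\sum_i(q^i-\hat q^i)^2$, the estimate follows from \eqref{infl}.
\end{proof}

Next we show that a small control cannot suppress the noise. Consider any two-state game. Let $D=\int_t^{t+h}\phi\,dM$ with $\phi$ bounded and deterministic, and let $Q_s$ be the average jump rate of the players. It\^o's formula gives
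\begin{equation}\label{mom}
 \EE[D^2|\FF_t]=\frac4N\,\EE\Big[\int_t^{t+h}\phi^2Q_s\,ds\,\Big|\,\FF_t\Big],\qquad
 \EE[D^4|\FF_t]\le C\Big(\frac{h^2}{N^2}+\frac h{N^3}\Big).
\end{equation}
Moreover, for every centred random variable $D$,
\begin{equation}\label{PZ}
 \EE D^2\ge c_1r^2,\quad\EE D^4\le c_2r^4\quad\Longrightarrow\quad\PP(D\ge c_0r)\ge c_0,
\end{equation}
with $c_0=c_0(c_1,c_2)>0$. Indeed, H\"older's inequality gives $2\EE D^+=\EE|D|\ge(\EE D^2)^{3/2}(\EE D^4)^{-1/2}$, and the Paley--Zygmund inequality applies to $D^+$.

\begin{lemma}\label{occupation}
There are absolute constants $\theta\in(0,1)$ and $C_2$ with the following property. Let $T=1$, let all jump rates lie in $[\frac12,40]$, and suppose that
\[
 dx_t=(-\kappa x_t+p_t+e_t)\,dt+dM_t
\]
with a constant $\kappa\in[0,10]$ and $p_t\ge0$.
\begin{itemize}
\item[i)] There is a random variable $\zeta\ge0$ such that, for all $t$,
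\[
 x_t\ge e^{-\kappa}\int_0^tp_s\,ds-\zeta,\qquad \EE\zeta\le|x_0|+\EE\int_0^1|e_s|\,ds+C_2N^{-1/2}.
\]
\item[ii)] If $\EE\int_0^1|e_s|ds\le\theta\omega(r_N)$, then for $r=r_N$ and every interval $I\subset[0,1]$ of length $\frac12$,
\begin{equation}\label{occ}
 \PP\big(\operatorname{Leb}\{t\in I:|x_t|\ge\theta r\}\ge\theta\big)\ge\theta .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
i) Use variation of constants and Doob's inequality, with
\[
 \zeta=\sup_{t\le1}e^{-\kappa t}\Big|x_0+\int_0^te^{\kappa s}(e_s\,ds+dM_s)\Big| .
\]

ii) Put $h=Nr^2/4=r/(4\omega(r))\le\frac14$. For $t$ in the first half $I'$ of $I$ let
\[
 D_t=\int_t^{t+h}e^{\kappa s}dM_s,\qquad E_t=e^{10}\int_t^{t+h}|e_s|\,ds .
\]
Since $p\ge0$, we have $e^{\kappa(t+h)}x_{t+h}-e^{\kappa t}x_t\ge D_t-E_t$. By \eqref{mom}, \eqref{PZ} and $r\ge1/N$, there is an absolute $c_0$ with $\PP(D_t\ge c_0r)\ge c_0$. By Markov's inequality,
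\[
 \int_{I'}\PP\Big(E_t\ge\frac{c_0r}2\Big)dt\le\frac{2e^{10}h\,\theta\omega(r)}{c_0r}=\frac{e^{10}\theta}{2c_0}\le\frac{c_0}8
\]
if $\theta$ is small. Therefore
\[
 \int_{I'}\PP\Big(\max\{|x_t|,|x_{t+h}|\}\ge\frac{c_0r}{4e^{10}}\Big)dt\ge\frac{c_0}4-\frac{c_0}8=\frac{c_0}8 .
\]
If also $\theta\le c_0/(4e^{10})$, the Lebesgue measure in \eqref{occ} has mean at least $c_0/16$. It is bounded by 1, so it is at least $c_0/32$ with probability at least $c_0/32$.
\end{proof}

\section{Optimality of the Orders of Approximation}

\begin{definition}
A sequence $(B_N)$ is a \emph{barrier} for a mean field equilibrium if there is $c>0$ such that, for all large $N$, every profile with $\delta\le c$ satisfies $\bar\epsilon\ge cB_N$. It is a \emph{barrier for private profiles} if this holds for all profiles of private strategies, the deviations being unrestricted.
\end{definition}

If $(B_N)$ is not a barrier, then along a subsequence there are profiles with $\delta\to0$ and $\bar\epsilon=o(B_N)$. Each proof below derives a contradiction from this.

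In the first example every displacement of the population, of either sign, makes state $1$ more attractive. Suppressing the displacements is costly. If they are not suppressed, the anticipation of them drives the population away from the equilibrium.

\begin{theorem}\label{lower}
Let $\omega$ be any modulus and let $K$ be a sufficiently large absolute constant. Consider the game \eqref{family} with
\[
 T=1,\qquad\beta=1,\qquad a=3,\qquad g=0,\qquad f(x)=\min\{1,K\omega(|x|)\}.
\]
This game and its equilibrium $x\equiv0$ satisfy Hypotheses A, B and C. Moreover,
\begin{itemize}
\item[i)] $\omega(r_N)^2$ is a barrier;
\item[ii)] $\omega(N^{-1/2})^2$ is a barrier for private profiles.
\end{itemize}
\end{theorem}

\begin{proof}
Hypothesis A holds because $\omega$ is subadditive. As $\bar u_j=(3,3)$, Hypothesis C holds, and Remark \ref{BC} gives Hypothesis B.

Let $r=r_N$ in case i) and $r=N^{-1/2}$ in case ii). Put $\mu=\omega(r)$, so that $N^{-1/2}\le\mu\to0$. Suppose that $\delta\to0$ and $\bar\epsilon=o(\mu^2)$. Then $\sigma\to0$, and Proposition \ref{reduction} gives
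\[
 dx_t=(-6x_t+2y_t+e_t)\,dt+dM_t,\qquad y_t\ge0,\qquad\EE\int_0^1|e_t|\,dt=o(\mu).
\]
So Lemma \ref{occupation} applies with $p=2y$.

\emph{Step 1: the fluctuations create a reward.} We claim that \eqref{occ} holds for $I=[\frac12,1]$ and large $N$, with an absolute $\theta$. In case i) this is Lemma \ref{occupation}\,ii).

In case ii) the players are independent. Their rates lie in $[1,5]$, so for $t\ge\frac12$ each player is in each state with probability at least $(1-e^{-3})/6$. Hence $\operatorname{Var}x_t\ge c/N$, while the fourth central moment is at most $C/N^2$. It follows that $\EE x_t^4\le C(\EE x_t^2)^2$. The Paley--Zygmund inequality gives $\PP(|x_t|\ge cr)\ge c$ with an absolute $c$. Integration over $I$ yields \eqref{occ}, after decreasing $\theta$.

Put $Z=\int_{1/2}^1f(x_t)\,dt$. By \eqref{occ} and \eqref{omega}, for large $N$,
\begin{equation}\label{ev1}
 \PP(Z\ge K\theta^2\mu)\ge\theta .
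\end{equation}

\emph{Step 2: the reward is anticipated.} Let $Z_t=\EE[Z|\FF_t]$ and $\bar Z=2\int_0^{1/2}Z_t\,dt$. By \eqref{y}, $y_t\ge e^{-6}Z_t$ for $t\le\frac12$. Lemma \ref{occupation}\,i) gives
\begin{equation}\label{push}
 x_t\ge e^{-12}\bar Z-\zeta\qquad(\tfrac12\le t\le1),
\end{equation}
where $\EE\zeta\le C_3\mu$ for large $N$ and $C_3=C_2+1$. For each $t$ we have $Z_t>0$ almost surely on $\{Z>0\}$. By Jensen's inequality,
\[
 \EE\big[Z/\bar Z;\,Z>0\big]\le2\int_0^{1/2}\EE\big[Z/Z_t;\,Z_t>0\big]\,dt\le1 .
\]
Markov's inequality now shows that each of the events $\{\bar Z<\theta Z/4\}$ and $\{\zeta>4C_3\mu/\theta\}$ has probability at most $\theta/4$. By \eqref{ev1}, with probability at least $\theta/2$,
\begin{equation}\label{good}
 Z\ge K\theta^2\mu,\qquad\bar Z\ge\theta Z/4,\qquad\zeta\le4C_3\mu/\theta .
\end{equation}

\emph{Step 3: the population escapes.} Put $\gamma=e^{-12}\theta/8$ and assume
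\[
 K>\max\{2/\gamma,\ 4C_3/(\gamma\theta^3)\}.
\]
On the event \eqref{good} we have $\zeta\le\gamma Z$, so \eqref{push} gives $x_t\ge\gamma Z$ on $[\frac12,1]$. Since $\omega(s)\ge s$ on $[0,1]$, the definition of $Z$ implies
\[
 Z\ge\tfrac12\min\{1,K\gamma Z\}.
\]
As $Z>0$ and $K\gamma>2$, this forces $Z\ge\frac12$. Hence $\PP(x_1\ge\gamma/2)\ge\theta/2$, which contradicts $\delta\to0$.
\end{proof}

The next result shows that Hypotheses B and C cannot be dropped from Theorem \ref{upper}.

\begin{theorem}\label{boundary}
Let $\omega(s)=s^\alpha$ with $0<\alpha<1$.
\begin{itemize}
\item[i)] There is a two-state game with an equilibrium which satisfies Hypotheses A and B and has the barrier $\omega(r_N)=N^{-\alpha/(1+\alpha)}$.
\item[ii)] There is a two-state game satisfying Hypothesis A with an equilibrium for which $\delta\ge c>0$ for all profiles and all large $N$.
\end{itemize}
\end{theorem}

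\begin{proof}
In both games $T=1$, $J_{j,-j}=14$ and $J_{jj}=6$.

For i) let $\nu_{j,-j}=1-\frac j2|x|^\alpha$ and $V^T=0$. The running reward is at most 54. This value is attained in either state by $u_j=3$ and $q=5$, whatever the other players do. Thus $x\equiv0$ is an equilibrium with effort 5. Hypothesis B holds, since the effort can be lowered in either state. For any profile,
\[
 \epsilon_i\ge\EE\int_0^1(5-q^i)(9-q^i)\,dt\ge4\,\EE\int_0^1(5-q^i)\,dt .
\]
The drift of $x$ is $-10x+5|x|^\alpha+e$ with $|e|\le\frac3N\sum_i(5-q^i)$. Hence $\EE\int_0^1|e|\,dt\le\bar\epsilon$.

For ii) let $\nu_{1,-1}=1-\frac12|x|^\alpha$, $\nu_{-1,1}=5(1+\frac12|x|^\alpha)$ and $V^T_j=-Kj$. Consider $x\equiv0$ with effort 5 in state $1$, effort 1 in state $-1$, and $u_j=3$. Both jump rates equal 5, so the kinetic equation holds. The difference $d=\bar V_1-\bar V_{-1}$ of the corresponding payoffs solves
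\[
 -\dot d=32-10d,\qquad d(1)=-2K .
\]
For large $K$ we have $d\le-3$ on $[0,1]$. Then $\bar c_{1,-1}=14-d\ge10$ and $\bar c_{-1,1}=14+5d\le2$, so these efforts are optimal and we have an equilibrium. Any other efforts increase the drift of $x$. For every profile this drift is therefore at least $-10x+5|x|^\alpha$, and we put $e=0$.

Let $\mu=N^{-\alpha/(1+\alpha)}$. If either assertion fails, there are profiles with $\delta\to0$ to which Lemma \ref{occupation} applies, with
\begin{equation}\label{peano}
 p_t\ge2|x_t|^\alpha,\qquad\EE\int_0^1|e_t|\,dt=o(\mu).
\end{equation}
Put $A_t=\int_0^t|x_s|^\alpha ds$ and $\gamma=e^{-10}$. Then $x_t\ge2\gamma A_t-\zeta$, and $\EE\zeta=o(\mu)$ because $\alpha<1$. By \eqref{occ}, $A_{1/2}\ge\theta^2\mu$ with probability at least $\theta$. So for large $N$, with probability at least $\theta/2$, we have both $A_{1/2}>0$ and $\zeta\le\gamma A_{1/2}$.

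On this event $x_t\ge\gamma A_t$ and $\dot A_t\ge(\gamma A_t)^\alpha$ on $[\frac12,1]$. Integration gives $A_1^{1-\alpha}\ge(1-\alpha)\gamma^\alpha/2$. Thus $x_1$ exceeds a positive constant with probability at least $\theta/2$, which contradicts $\delta\to0$.
\end{proof}

\begin{remark}\label{own}
The deviation used in Theorem \ref{boundary}\,i) depends only on the player's own state. Such deviations also suffice for the H\"older case of the barrier $\omega(r_N)^2$. In the game of part i), replace $J_{j,-j}=14$ by $6$. Then Hypotheses B and C hold, and switching to the constant control $(3,3)$ gains at least $\EE\int_0^1(q^i-3)^2dt$. The drift of $x$ is $-6x+3|x|^\alpha+e$ with $\EE\int_0^1|e|\,dt\le3\sqrt{\bar\epsilon}$. The argument following \eqref{peano} gives the barrier $N^{-2\alpha/(1+\alpha)}$.
\end{remark}

Finally we show that regularity beyond Lipschitz continuity does not improve the worst case. Take the game \eqref{family} with $T=3$ and $f=0$. Let $\beta$ be smooth, zero near $t=1$ and $t=2$, and not identically zero on any of $[0,1]$, $[1,2]$, $[2,3]$. Let $a$ be smooth. On the support of $\beta$ let it equal 7 inside $[1,2]$ and 3 outside. Put
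\[
 \tilde\lambda=\lambda/\lambda(3),\qquad\pi=2\chi\tilde\lambda^2,\qquad P=\int_2^3\pi\,dt>0 .
\]
Note that $\pi=0$ on $[1,2]$. Let $g$ be smooth, odd and nondecreasing, with $|g|\le1$, $Pg'\le1$, and $g(x)=x/P$ for $|x|\le P/2$.

\begin{theorem}\label{smooth}
This game has $C^\infty$ data, and $1/N$ is a barrier for its equilibrium $x\equiv0$.
\end{theorem}

\begin{proof}
Suppose that $\delta\to0$ and $\bar\epsilon=o(1/N)$. Then $\sigma\to0$, so \eqref{red} holds with $\EE\int_0^3e^2dt=o(1/N)$. Let $g_t=\EE[g(x_3)|\FF_t]$ and $\tilde x_t=\tilde\lambda(t)x_t$. Then $y_t=\tilde\lambda(t)g_t$ and
\[
 d\tilde x_t=\pi g_t\,dt+\tilde\lambda\,(e_t\,dt+dM_t).
\]
Integrating over $[1,3]$ and writing $\Phi=x_3-Pg(x_3)$, we obtain
\begin{equation}\label{Phi}
 \Phi+\int_2^3\pi\,(g_3-g_t)\,dt=Y,\qquad Y:=\tilde x_1+\int_1^3\tilde\lambda\,(e_t\,dt+dM_t).
\end{equation}
The weight $\varpi=(|\tilde x_1|+N^{-1/2})^{-1}$ is $\FF_1$-measurable, and $\EE(\varpi Y)^2\le C$. We estimate $\EE[\varpi|\Phi|]$ in two ways.

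Let $\psi(v)=\operatorname{sgn}(v)\mathbf 1_{\{|v|\ge1/2\}}$. By the choice of $g$ we have $\Phi\,\psi(g_3)=|\Phi|$, and $\psi(g_3)=0$ if $|x_3|<P/2$. Since $\psi$ is nondecreasing and $g_t$ is a martingale, for $t\ge2$,
\[
 \EE[\varpi\,\psi(g_3)(g_3-g_t)]=\EE\big[\varpi\,(\psi(g_3)-\psi(g_t))(g_3-g_t)\big]\ge0 .
\]
Multiplying \eqref{Phi} by $\varpi\psi(g_3)$ therefore gives
\begin{equation}\label{small}
 \EE[\varpi|\Phi|]\le\EE[\varpi Y\psi(g_3)]\le C\,\PP(|x_3|\ge P/2)^{1/2}\longrightarrow0 .
\end{equation}

On the other hand, conditioning \eqref{Phi} on $\FF_2$ gives
\[
 \EE[\Phi|\FF_2]=\tilde x_1+D+\EE\Big[\int_1^3\tilde\lambda e_t\,dt\,\Big|\,\FF_2\Big],\qquad D=\int_1^2\tilde\lambda\,dM .
\]
Given $\FF_1$, the variable $D$ is centred, and $\EE[\,|D|\mid\FF_1]\ge cN^{-1/2}$ by \eqref{mom} and \eqref{PZ}. Hence
\[
 \EE\big[\,|\tilde x_1+D|\bigm|\FF_1\big]\ge\max\{|\tilde x_1|,\ cN^{-1/2}-|\tilde x_1|\}\ge c'/\varpi
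\]
for a constant $c'>0$. It follows that
\[
 \EE[\varpi|\Phi|]\ge c'-\sqrt N\,\EE\int_1^3|e_t|\,dt\longrightarrow c' .
\]
This contradicts \eqref{small}.
\end{proof}

\end{document}
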